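# Trivial fibers for latent stochastic blockmodels with many blocks: sparse and randomly perturbed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact tests for a blockmodel with known blocks resample the observed network within a fiber of the sufficient statistic. We study what remains of this fiber when the blocks are latent. Take the latent blockmodel with $k\ge146$ blocks, and draw the dyads of an $n$-node network independently, with *arbitrary* probabilities between $C\log n/n$ and $1-C\log n/n$, where $C$ is an absolute constant. We prove that, with probability tending to one, only the relabelings of this network have the same likelihood function. Thus every graph acquires this property after $O(n\log n)$ random flips, and this order is optimal for each fixed $k$.

For $k\ge2^{27}$ we reach bounded average degree. If the edge probabilities lie between $d/n$ and $d^2/n$, with $d$ between a large absolute constant and $\log^2n$, the conclusion fails with probability at most $e^{-d/20}+o(1)$. In both settings, the power of an exact conditional test against an exchangeable mixture of these laws exceeds its level by at most the failure probability.

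**Keywords:** algebraic statistics; goodness-of-fit tests; graph polynomials; latent class models; Markov bases; smoothed analysis; sufficiency.

## 1. Introduction

An exact conditional test compares the data with the other points of its fiber, the set of outcomes sharing its sufficient statistic. Diaconis and Sturmfels (1998) showed how to explore the fibers of a log-linear model with a Markov basis. Karwa et al. (2024) developed this method for three variants of the stochastic blockmodel (SBM), motivated by sparse networks on which asymptotic tests are unreliable. For latent blocks, they estimate the block assignment or average over its posterior, and then use the known-block fibers.

It would be preferable to condition within the latent model itself, since the resulting test would be exact at every parameter value. Karwa et al. (2024, §3.2) state without proof that sufficiency gives no reduction of the graph in that model. This needs qualification. Relabeling the nodes preserves the likelihood, and some non-isomorphic graphs also have identical likelihood functions. The question that matters for testing is whether the networks one is likely to observe have any such companions.

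In this paper we show that they do not, once the number of blocks exceeds an absolute constant. With $k\ge146$ blocks, this holds for every independent-dyad model whose edge probabilities stay at distance $C\log n/n$ from $0$ and $1$. No homogeneity or low-rank structure is assumed. With $k\ge2^{27}$, it holds with probability close to one for moderately heterogeneous networks of large bounded average degree. In particular, one polynomial in a fixed number of variables determines the Erdős–Rényi graph $G(n,p)$ with probability tending to one whenever $n\min(p,1-p)\to\infty$.

The polynomial in question is the homomorphism polynomial of Markström (2014); see also Garijo et al. (2011). Markström observed that $k=n$ determines every graph on $n$ nodes, and found the smallest indistinguishable pairs for $k=2,3$. Whether a polynomial determines typical graphs is a long-studied question. Bollobás et al. (2000) conjectured this for the chromatic and Tutte polynomials, and Xiang (2026) proved that almost all graphs are determined by their generalized spectrum. These statements concern the uniform distribution, and hence dense graphs.

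Sparse graphs behave differently. The Tutte polynomial cannot distinguish trees of the same order, and small trees occur as components when $np$ is a small multiple of $\log n$. Makowsky and Rakita (2019) give negative results for many polynomials on sparse graph classes, and Van de Berg and Van Werde (2026) study the question for spectra of sparse random graphs. Our first theorem parallels the smoothed analysis of Anastos et al. (2024), who show that color refinement identifies any graph after $O(n\log n)$ random flips. That algorithm inspects individual nodes, whereas a likelihood supplies only a sum over all block assignments.

The main idea is to make this sum solve linear equations. At suitable complex parameter values, it counts solutions of $Ax=e_v+e_w$ modulo two, where $A$ is the adjacency matrix. Even in a sparse graph, such a solution typically occupies about half of the nodes. A bounded number of its counts, each fluctuating on the scale $\sqrt n$, then gives a unique name to the pair $\{v,w\}$. Solving two systems at once reveals the edges between two named pairs. Naming coordinates by weight statistics is reminiscent of the support splitting algorithm of Sendrier (2000). Our Fourier estimates follow the approach of Wood (2017) to random symmetric matrices.

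**Outline of the paper.** Latent fibers are introduced in §2. In §3 we state the main theorems and derive their consequences for testing. In §4 we give deterministic conditions under which a fiber is trivial. We close with a discussion in §5. The probabilistic arguments are in the appendices.

## 2. Latent blockmodels and their fibers

All graphs are simple and undirected. We write $G$ for a random graph on $V=[n]$ and $g$ for a realization, with dyads $g_{uv}\in\{0,1\}$.

**Definition 2.1 (Latent ER-SBM).** Let $\pi$ be a positive probability vector on $[k]$, and let $Q=[q_{ij}]$ be a symmetric matrix with entries in $(0,1)$. For $\theta=(\pi,Q)$, set
$$
\mathbb P_\theta(g)=\sum_{z\in[k]^V}\ \prod_v\pi_{z(v)}\prod_{u<v}q_{z(u)z(v)}^{g_{uv}}(1-q_{z(u)z(v)})^{1-g_{uv}} .
$$

**Definition 2.2 (Latent fiber).** The *latent fiber* of $g$ consists of the graphs $h$ on $V$ for which $\mathbb P_\theta(h)/\mathbb P_\theta(g)$ does not depend on $\theta$. We call $g$ *$k$-determined* if every graph in its latent fiber is isomorphic to $g$.

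The latent fibers are the level sets of the minimal sufficient statistic. To describe them, define the *table* of an assignment $z$ to be its list of block sizes together with the numbers of edges within and between blocks. The generating function of all tables is the homomorphism polynomial
$$
H_k(g)=\sum_{z\in[k]^V}\ \prod_v a_{z(v)}\prod_{uv\in E(g)}b_{z(u)z(v)},\qquad b_{ij}=b_{ji}.
$$
It is multiplicative over connected components. It determines $H_{k'}(g)$ for $k'\le k$, as well as $H_k$ of the complement of $g$.

**Proposition 2.3.** *Two graphs $g,h$ on $V$ lie in the same latent fiber if and only if $H_k(g)=H_k(h)$. In that case their likelihood functions are equal.*

*Proof.* All graphs are equally likely when $Q\equiv1/2$, so a constant likelihood ratio must equal one. The likelihood is a homogeneous polynomial in $\pi$. Its coefficient of $\prod\pi_i^{n_i}$ is the coefficient of $\prod a_i^{n_i}$ in $H_k(g)$, evaluated at $b_{ij}=q_{ij}/(1-q_{ij})$, times a positive factor that does not depend on $g$. Comparing coefficients proves the claim. ∎

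**Remark 2.4.** The degree-corrected $\beta$-SBM contains the ER-SBM, so its latent fibers can only be smaller. The same is true if $z$ is treated as an unknown parameter, because a statistic sufficient for a family is sufficient for its mixtures. Our negative results therefore apply to these models too. The additive SBM is different: its likelihood depends only on the degree sequence, whether or not the blocks are known.

## 3. Trivial fibers and goodness-of-fit testing

### 3.1. Main results

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Suppose that $G$ has independent dyads with edge probabilities*
$$
\frac{C\log n}{n}\le p_{uv}\le1-\frac{C\log n}{n}.
$$
*Then, with probability $1-O(n^{-1/4})$, the graph $G$ is $k$-determined for every $k\ge146$. The implied constant is absolute.*

For example, one may start with any graph and flip each dyad independently with probability $C\log n/n$. The order of this probability cannot be reduced.

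**Proposition 3.2.** *For every fixed $k$ there are $c_k>0$ and graphs $g_n$ on $n$ nodes with the following property. If each dyad of $g_n$ is flipped independently with probability $\rho\le c_k\log n/n$, then with probability tending to one the result is not $k$-determined.*

One can go below $\log n/n$ if the edge probabilities are not too unequal.

**Theorem 3.3.** *There is an absolute constant $d_0$ with the following property. Suppose that $d_0\le d\le\log^2n$ and that $G$ has independent dyads with*
$$
d/n\le p_{uv}\le d^2/n .
$$
*Then, with probability at least $1-e^{-d/20}-o(1)$, the graph $G$ is $k$-determined for every $k\ge2^{27}$. The term $o(1)$ is uniform in $d$ and in the $p_{uv}$.*

These three results are proved in Appendices A, C and B, respectively.

**Corollary 3.4.** *If $n\min(p,1-p)\to\infty$, then $G(n,p)$ is $2^{27}$-determined with probability tending to one.*

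*Proof.* By taking complements, assume $p\le1/2$. Use Theorem 3.1 if $np>\log^2n$, and Theorem 3.3 with $d=np$ otherwise. ∎

### 3.2. Conditional tests and Markov bases

A test $\psi$, with values in $[0,1]$, is an *exact conditional test of level $\alpha$* if $\mathbb E[\psi\mid T]\le\alpha$ under the null model for some sufficient statistic $T$. A law on graphs is *exchangeable* if it is invariant under relabeling.

**Proposition 3.5.** *Let the null model be the latent ER-SBM with $k$ blocks.*

*(a) For every exact conditional test $\psi$ of level $\alpha$ and every exchangeable law $\mathbb Q$,*
$$
\mathbb E_{\mathbb Q}\,\psi\le\alpha+\mathbb Q(G\text{ is not }k\text{-determined}).
$$
*If $\psi$ is invariant under relabeling, this holds for every law $\mathbb Q$.*

*(b) A Markov kernel that leaves every $\mathbb P_\theta$ invariant never leaves a latent fiber. Started at a $k$-determined graph, it can only relabel the nodes.*

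*Proof.* (a) By the factorization theorem, each latent fiber is a union of level sets of $T$. By Proposition 2.3, the conditional laws on these sets are uniform. Hence $\psi$ has average at most $\alpha$ on each latent fiber. On a fiber consisting of one isomorphism class, an exchangeable law is uniform and an invariant test is constant.

(b) Each $\mathbb P_\theta$ has full support, so all communicating classes are closed. Each class has a unique stationary law. All the $\mathbb P_\theta$ are therefore proportional on it. ∎

**Corollary 3.6.** *For $k\ge146$, every exact conditional test of level $\alpha$ has power at most $\alpha+O(n^{-1/4})$ against every exchangeable mixture of the laws in Theorem 3.1. For $k\ge2^{27}$, its power is at most $\alpha+e^{-d/20}+o(1)$ against every exchangeable mixture of the laws in Theorem 3.3 with a given $d$.*

Subject to the stated bounds on edge probabilities, these alternatives include graphon, latent position and mixed-membership models, and degree-corrected models with exchangeable node parameters. They also include *any* exchangeable network model observed after independent flips at rate $C\log n/n$.

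**Remark 3.7.** Estimating the blocks does not avoid the obstruction. Suppose that a possibly randomized estimator $\hat z$ made $G$ exactly uniform on the known-block fiber, given $\hat z$ and its table, for every $\theta$. Drawing $\hat z$ and then resampling from that fiber would be a kernel as in Proposition 3.5(b). At a $k$-determined graph, every known-block fiber selected by $\hat z$ would then consist of copies of that graph.

## 4. Algebra of latent fibers

### 4.1. Naming nodes by linear equations

Consider a graph on a node set $W$, with adjacency matrix $A$ over $\mathbb F_2$. We identify a vector with its support, write $|x|$ for its weight, and put
$$
\mathcal S=\{x\in\mathbb F_2^W:\ |Ax|=2\}.
$$
Call $v$ and $w$ *linked* if $e_v+e_w$ is in the image of $A$. Since $A$ is symmetric, this means that every vector in $\ker A$ takes the same value at $v$ and $w$. Linkage is thus an equivalence relation.

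Given a map $\kappa$ from $W$ to a fixed finite set, define the *signature* $\operatorname{sig}(x)=(|x\cap\kappa^{-1}(i)|)_i$. We use two conditions.

- **(C1)** Every linkage class has at least five nodes.
- **(C2)** The signature is injective on $\mathcal S$.

**Lemma 4.1.** *Suppose that (C1) and (C2) hold. Take a second graph, with corresponding objects $W^*,A^*,\mathcal S^*,\kappa^*$ and with $|W^*|=|W|$. Assume that the multiset*
$$
\{(\operatorname{sig}(x),\operatorname{sig}(x'),|Ax\cap Ax'|):x,x'\in\mathcal S\}
$$
*is the same for both graphs. Then there are a signature-preserving bijection $x\mapsto x^*$ from $\mathcal S$ to $\mathcal S^*$ and a bijection $\phi:W\to W^*$ with $A^*x^*=\phi(Ax)$.*

*Moreover, let $f$ and $f^*$ be functions on ordered pairs of nodes, with values in a rational vector space. If*
$$
\sum_{u\in Ax,\ u'\in Ax'}f(u,u')=\sum_{u\in A^*x^*,\ u'\in A^*x'^*}f^*(u,u')\qquad\text{for all }x,x'\in\mathcal S,\tag{1}
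$$
*then $f(u,u')=f^*(\phi u,\phi u')$ for all $u,u'\in W$.*

*Proof.* The number of pairs $(x,x')$ with both signatures equal to a given value is the square of that value's multiplicity. This gives the bijection $x\mapsto x^*$.

Intersection sizes are preserved. Hence $P^*=A^*x^*$ depends only on $P=Ax$, and distinct pairs $P$ have distinct images. We now argue as for line graphs (Whitney, 1932). By (C1), a node $v$ lies in at least four pairs $P$. Their images are distinct, pairwise intersecting two-element sets, so they have a unique common node $\phi(v)$. Two distinct nodes lie in disjoint pairs, so $\phi$ is injective. It follows that $\phi$ is bijective and $P^*=\phi(P)$.

If $v,w,w'$ are distinct and linked, then over the rationals
$$
2e_v=(e_v+e_w)+(e_v+e_{w'})-(e_w+e_{w'}).
$$
Thus the indicators of the pairs $P$ span all rational vectors on $W$, and the last claim follows by bilinearity. ∎

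### 4.2. Reading the equations from the likelihood

A $j$-tuple of vectors is an element $X\in\Gamma^W$, where $\Gamma=\mathbb F_2^j$. Its *type* lists, for each $\gamma\in\Gamma$, the number of nodes with $X_v=\gamma$.

**Theorem 4.2.** *If $g$ satisfies (C1) and (C2) with $W=V$ and $\kappa(v)=\deg(v)\bmod9$, then $g$ is $k$-determined for every $k\ge146$.*

*Proof.* Let $\Gamma=\mathbb F_2^2$ and $\zeta=e^{2\pi i/9}$. For $X=(x,x')$, define the state of $v$ as
$$
\sigma_v=(X_v,(AX)_v,\deg(v)\bmod9).
$$
Attach an indeterminate $w(\sigma)$ to each state, and expand in characters of its last two coordinates:
$$
w(\gamma,\gamma',c)=\sum_{y\in\Gamma,\ s\in\mathbb Z_9}\hat w(\gamma,y,s)(-1)^{y\cdot\gamma'}\zeta^{sc}.
$$
For $Y\in\Gamma^V$ and $s\in\mathbb Z_9^V$ we have
$$
\prod_v(-1)^{Y_v\cdot(AX)_v}\zeta^{s_v\deg(v)}
=\prod_{uv\in E(g)}(-1)^{X_u\cdot Y_v+X_v\cdot Y_u}\zeta^{s_u+s_v}.\tag{2}
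$$
Therefore $\sum_X\prod_vw(\sigma_v)$ is an evaluation of $H_{144}(g)$. The blocks are the $4\cdot4\cdot9$ triples $(\gamma,y,s)$, the node weights are $\hat w$, and the edge weights are those in (2).

Each monomial in $w$ records $|Ax|$, $|Ax'|$, $|Ax\cap Ax'|$ and both signatures. So the first part of Lemma 4.1 applies to $g$ and any $h$ in its latent fiber.

With two more blocks we can also compute
$$
\sum_X\sum_{u\ne u'}g_{uu'}\,w_1(\sigma_u)w_2(\sigma_{u'})\prod_{v\ne u,u'}w(\sigma_v),\tag{3}
$$
where $w_1,w_2$ are further sets of indeterminates. For each ordered pair $(i_1,i_2)$ of the 144 blocks, add copies of $i_1$ and $i_2$ with node weights $t_1$ and $t_2$. Multiply the edge weight between the copies by $t_3$, and extract the coefficient of $t_1t_2t_3$. Multiplying by $\hat w_1(i_1)\hat w_2(i_2)$ and summing over $(i_1,i_2)$ gives (3).

The coefficients of (3) give (1) for $f(u,u')=g_{uu'}$ and $f^*(u,u')=h_{uu'}$. Hence $\phi$ is an isomorphism. ∎

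### 4.3. Cores and forests

At bounded average degree, isolated nodes and leaves violate (C1). We therefore solve the equations on a subgraph. The *core* of $g$ is the largest node set $W$ inducing minimum degree at least 40. It contains every other such set, and is obtained by repeatedly deleting nodes of degree less than 40.

In this subsection, $A$ and $\mathcal S$ refer to $g[W]$. We write $J$ for the graph obtained from $g$ by deleting the edges inside $W$.

**Lemma 4.3.** *For $k\ge2^{27}$, the polynomial $H_k(g)$ determines the multiset, over $X\in(\mathbb F_2^9)^W$ and $z\in[8]^V$, of the following joint records:*

- *the number of $v\in W$ with each value of $(X_v,(AX)_v,z(v))$;*
- *the table of the assignment $v\mapsto(z(v),\mathbf 1\{v\in W\})$.*

*Proof.* First sum over all node sets $U$ in place of $W$. Use eight blocks for nodes outside $U$, and $8\cdot4^9$ blocks for nodes inside $U$. Put the sign in (2) only on edges inside $U$, and use further edge indeterminates to record the table. As in Theorem 4.2, this generates the stated records for all $U$.

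Next we impose minimum degree 40 on $U$. The divided difference of $\lambda\mapsto\lambda^m$ at $\delta,2\delta,\dots,(i+1)\delta$ tends to $\mathbf 1\{m=i\}$ as $\delta\to0$. Hence the function $m\mapsto\mathbf 1\{m\ge40\}$ is a pointwise limit of linear combinations of the 41 functions $m\mapsto\lambda^m$, for $\lambda\in\{1,\delta,\dots,40\delta\}$.

Split each block inside $U$ according to $\lambda$, multiply its node weight by the corresponding coefficient, and multiply the weight of an edge $uv$ inside $U$ by $\lambda_u\lambda_v$. In the limit, exactly the sets $U$ of minimum degree at least 40 survive. The terms with largest $|U|$ come from $U=W$. We have used $8+8\cdot41\cdot4^9<2^{27}$ blocks. ∎

For a rooted tree $T$ with node colors $c(v)$, put
$$
F(T)=\sum_R t^{\,e(R,T\setminus R)}\prod_{v\in R}s_{c(v)},
$$
where $R$ ranges over connected node sets containing the root. In a forest, a nonempty set $R$ is connected exactly when $e(R)=|R|-1$. Connectedness can therefore be read from a table. Part (a) below adapts the factorization argument of Gordon and McMahon (1989).

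**Lemma 4.4.** *(a) $F(T)$ determines the colored rooted tree $T$. (b) For $k\ge8$, two forests with the same $H_k$ are isomorphic.*

*Proof.* (a) If $T_1,\dots,T_r$ are the branches at the root, then
$$
F(T)=s_{c(\mathrm{root})}\prod_i(t+F(T_i)).
$$
Set all color variables equal to $s$. Then $t+F(T_i)$ becomes monic in $s$, keeps its degree in the color variables, and satisfies Eisenstein's criterion at $t$. Its part of top degree in the color variables is a monomial free of $t$, so it has no nonconstant factor in $t$ alone. Hence $t+F(T_i)$ is irreducible. Unique factorization recovers the color of the root and the polynomials $F(T_i)$, and induction applies.

(b) We first show that $H_k(T)$ is irreducible for a tree $T$ on $m$ nodes. Its factors are homogeneous in the $a_i$. A factor of degree zero in the $a_i$ divides both $b_{11}^{m-1}$ and $b_{22}^{m-1}$, so it is constant. Substitute $a_1=su$, $a_2=1$, $a_i=0$ for $i>2$, $b_{11}=1/u$, and $b_{ij}=1$ otherwise. This gives
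$$
\sum_{R\subseteq V(T)}s^{|R|}u^{\#\text{components of }T[R]}.
$$
This polynomial has degree $m$ in $s$, and its reversal satisfies Eisenstein's criterion at $u$. Irreducibility follows. By unique factorization, it remains to recover a single tree $T$, with $m\ge2$, from $H_k(T)$.

Let $r\le m/2$ be the largest size of a set $U$ with exactly one outgoing edge. Write that edge as $v'v$, with $v'\in U$. An assignment to eight blocks can record $U,v',v$ and one further set $R$.

If $r<m/2$, maximality of $r$ forces every branch at $v$ to have fewer than $m/2$ nodes. Thus $v$ is the unique centroid, for every choice of $U$. The tables give $F(T)$, rooted at $v$, multiplied by the known number of choices of $U$.

If $r=m/2$, the edge $v'v$ is unique and separates two rooted trees $T_1,T_2$. The tables give $F(T_1)+F(T_2)$ and $F(T_1)F(T_2)$, hence the unordered pair $\{F(T_1),F(T_2)\}$. In both cases, (a) finishes the proof. ∎

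**Theorem 4.5.** *Suppose that the core $W$ of $g$ has at least ten nodes, that $g[W]$ satisfies (C1), and that:*

- ***(C3)** distinct linearly independent ordered 7-tuples from $\mathcal S$ have distinct types;*
- ***(C4)** $J$ is a forest.*

*Then $g$ is $k$-determined for every $k\ge2^{27}$.*

*Proof.* Let $h$ lie in the latent fiber of $g$, and mark its objects with a star. The records in Lemma 4.3 agree. In particular $|W^*|=|W|$. Also $J^*$ is a forest, since the tables show that every nonempty set $R$ spans fewer than $|R|$ of its edges.

*Matching the cores.* By (C1), the span of $A\mathcal S$ has dimension at least $4|W|/5$. Choose an independent tuple $X^0=(x_1,\dots,x_7)$ from $\mathcal S$. Linear relations can be read from a type. So (C3) shows that $X^0$ is the only tuple in $\mathcal S^7$ of its type, and $h$ has exactly one such tuple as well. Let $\kappa(v)=X^0_v$, and define $\kappa^*$ in the same way.

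Condition (C2) holds. Indeed, if $x$ is in the span of $X^0$, its signature specifies the linear combination. Otherwise, apply (C3) to $(x_1,\dots,x_6,x)$.

Now restrict the records of Lemma 4.3 to tuples $(X^0,x,x')$ with $x,x'\in\mathcal S$. Lemma 4.1 gives a bijection $\phi:W\to W^*$.

For $u,u'\in W$, let $J(u,u')$ be the component of $u$ in $J$, rooted at $u$. Use one color for $u'$, a second for the rest of $W$, and a third for $V\setminus W$. Let $z$ record membership in $\{u\}$, in $\{u'\}$ and in a set $R$. The records then give (1) for
$$
f(u,u')=\big(g_{uu'},\,F(J(u,u'))\big).
$$
Consequently $\phi$ is an isomorphism of the cores, and Lemma 4.4(a) gives
$$
J(u,u')\cong J^*(\phi u,\phi u')\qquad\text{for all }u,u'\in W.\tag{4}
$$

*Extending the isomorphism.* By (4), $\phi$ preserves distances in $J$, including infinite ones. A tree is determined by the distances within any node set containing all its leaves. Hence $\phi$ extends to an isomorphism from the union of the $J$-paths between nodes of $W$, including paths of length zero, to the corresponding union in $J^*$.

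The rest of each component of $J$ meeting $W$ consists of branches that contain no node of $W$ and hang from these paths. By (4), the branches at corresponding nodes agree. So $\phi$ extends to an isomorphism between the unions of the components of $g$ and $h$ that meet their cores.

All remaining components are trees. Cancel the common factor in $H_k(g)=H_k(h)$ and apply Lemma 4.4(b). ∎

## 5. Discussion

The latent blockmodel has a bounded number of parameters, and each of its known-block components has large fibers. Nevertheless, in the settings of Theorems 3.1 and 3.3, sufficiency typically discards only the node labels. No choice of test statistic or Markov basis can then give a useful exact conditional test. This supports the decision of Karwa et al. (2024) to use plug-in and posterior-averaged $p$-values. Those procedures, like approximate conditioning and conservative unconditional tests, fall outside Corollary 3.6.

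The constants 146 and $2^{27}$ have not been optimized, and our theorems do not cover the small values of $k$ common in applications. For constant $d$, the failure bound in Theorem 3.3 is small but does not tend to zero. Its nonvanishing term comes only from cycles in $J$. We have also not treated small average degrees or random regular graphs.

## Appendix A. Proof of Theorem 3.1

Throughout the appendices $n$ is large. In Appendices A and B, the positive constants $c,C',C''$ may change from line to line. They are absolute unless stated otherwise.

### A.1. Preliminaries

Let $\Gamma=\mathbb F_2^j$. Call $X\in\Gamma^N$ *$\eta$-spread* if every nontrivial linear combination of its $j$ vectors has weight at least $\eta N$. Given also $Y\in\Gamma^N$, call a dyad $\{u,v\}$ *odd* if $X_u\cdot Y_v+X_v\cdot Y_u=1$. Let $M(X,Y)$ be the number of odd dyads. For a $j\times j$ matrix $S$, write $SX=(SX_v)_v$.

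**Lemma A.1.** *If $X$ is $\eta$-spread, then for every $Y$ there is a symmetric matrix $S$ with*
$$
M(X,Y)\ge cN\,|\operatorname{supp}(Y-SX)|,
$$
*where $c>0$ depends only on $\eta$ and $j$.*

*Proof.* Put $\beta=\eta2^{-j}$, $c=\beta^2/(8j)$ and $M=M(X,Y)$. If $M>cN^2$, take $S=0$. Assume from now on that $M\le cN^2$.

Because $X$ is spread, the values it takes at least $\beta N$ times span $\Gamma$. Choose a basis $\gamma_1,\dots,\gamma_j$ among them, and let $V_i=\{v:X_v=\gamma_i\}$. Choose $u_i\in V_i$ lying in at most $2M/(\beta N)$ odd dyads. Define $S$ by
$$
\gamma_i\cdot S\gamma=Y_{u_i}\cdot\gamma\qquad\text{for all }i\text{ and }\gamma.
$$
If $v$ forms no odd dyad with any $u_i$, then $Y_v=SX_v$. Thus at most $2jM/(\beta N)$ nodes violate this equality, which gives the required inequality.

That number is also at most $\beta N/4$. For $i\ne l$, there are therefore more than $M$ dyads between nonviolating nodes of $V_i$ and $V_l$. One of them is not odd, so $\gamma_i\cdot S\gamma_l=\gamma_l\cdot S\gamma_i$. Hence $S$ is symmetric. ∎

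**Lemma A.2.** *Let $A$ have large order $N$. If $|\ker A|\le2N^{1/4}$ and every nonzero kernel vector has weight within $N^{2/3}$ of $N/2$, then (C1) holds.*

*Proof.* The linkage class of $v$ has size
$$
\frac1{|\ker A|}\sum_{y\in\ker A}\sum_w(-1)^{y_v+y_w}\ge\frac N{|\ker A|}-2N^{2/3}\ge5.\qquad∎
$$

We also use the elementary bounds
$$
\Big(\frac{1+e^{-2t}}2\Big)^{0.79n}\le
\begin{cases}e^{-nt/6},&0\le t\le2,\\ 2^{-0.76n},&t\ge2,\end{cases}
\qquad\qquad
\sum_{s\le n/5}\binom ns\le2^{0.73n}.\tag{5}
$$

### A.2. Verifying (C1) and (C2)

Let $\rho=C\log n/n$, with $C$ sufficiently large.

**Step 1: solutions are heavy.** Fix $x$ of weight $s$, with $1\le s<n/5$. The coordinates $(Ax)_v$ for $v\notin x$ are independent. Each takes a prescribed value with probability at most $(1+e^{-2\rho s})/2$. By (5), the probability that some such $x$ has $|Ax|\le4$ is at most
$$
n^4\Big(\sum_{s\ge1}n^se^{-\rho ns/6}+2^{-0.03n}\Big)=O(n^{-1}).
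$$

**Step 2: a point probability.** Let $j\in\{1,2\}$ and let $X\in\Gamma^n$ be $1/5$-spread. We claim that for all $B\in\Gamma^n$ and $\kappa\in\mathbb Z_9^n$,
$$
\mathbb P(AX=B,\ \deg\equiv\kappa\bmod9)\le C'(9\cdot2^j)^{-n}.\tag{6}
$$
By Fourier inversion and (2), the left side is at most
$$
(9\cdot2^j)^{-n}\sum_{Y,s}\prod_{u<v}|1-p_{uv}+p_{uv}\omega_{uv}|,
\qquad
\omega_{uv}=(-1)^{X_u\cdot Y_v+X_v\cdot Y_u}\zeta^{s_u+s_v}.
$$
Here $\omega_{uv}$ is an 18th root of unity, and it equals one only if both of its factors do. If $\omega_{uv}\ne1$, the corresponding absolute value is at most $e^{-c\rho}$.

Let $M'(s)$ count the dyads with $s_u+s_v\ne0$. If $s_v\ne0$, every triple of nodes containing $v$ contains such a dyad, because 2 is invertible modulo 9. Double counting gives $M'(s)\ge(n-1)|\operatorname{supp}s|/6$.

At least $(M(X,Y)+M'(s))/2$ dyads have $\omega_{uv}\ne1$. By Lemma A.1, the sum over $Y,s$ is therefore at most
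$$
8\,(1+3e^{-c\rho n})^n(1+8e^{-c\rho n})^n.
$$
This is bounded when $C$ is large, proving (6).

**Step 3: condition (C1).** Summing (6) over $\kappa$ gives $\mathbb P(Ax=0)\le C'2^{-n}$ whenever $|x|\ge n/5$. The expected number of such kernel vectors is $O(1)$. By Hoeffding's inequality, the expected number of these with weight farther than $n^{2/3}$ from $n/2$ is $O(e^{-2n^{1/3}})$. Step 1, Markov's inequality and Lemma A.2 give (C1) with probability $1-O(n^{-1/4})$.

**Step 4: condition (C2).** Outside the exceptional event of Step 1, any distinct $x,x'\in\mathcal S$ form a $1/5$-spread pair. There are at most $n^4$ choices for $(Ax,Ax')$. By (6), the expected number of spread pairs in $\mathcal S^2$ with equal signatures is at most
$$
C'n^4\,\mathbb P_{\rm unif}\big(\operatorname{sig}(x)=\operatorname{sig}(x')\big),
$$
where on the right $x,x',\kappa$ are independent and uniform.

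Except with exponentially small probability, all nine classes of $\kappa$ have size $n_i\ge n/10$. Given such a $\kappa$, the signatures agree with probability
$$
\prod_{i=1}^9\binom{2n_i}{n_i}4^{-n_i}=O(n^{-9/2}).
$$
Thus (C2) fails with probability $O(n^{-1/2})$. Theorem 4.2 completes the proof. ∎

## Appendix B. Proof of Theorem 3.3

Put $\varepsilon=d^{-8}$, so that $\varepsilon n\ge n/\log^{16}n$. We choose $d_0$ large after all other absolute constants. We will verify the hypotheses of Theorem 4.5.

### B.1. Exposing the core

Write $G=G_1\cup G_2$, where $G_1$ and $G_2$ are independent and $G_2\sim G(n,p)$ with $p=d/(2n)$. The dyads of $G_1$ are independent, with probabilities between $d/(2n)$ and $d^2/n$. With probability $1-o(1)$, the following hold.

- **(E1)** In $G_1$, every set $U$ with $\varepsilon n/4\le|U|\le n/2$ has at least $d|U|/8$ outgoing edges.
- **(E2)** In $G$, every set $U$ with $|U|\le5\varepsilon n$ spans at most $3|U|/2$ edges.
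- **(E3)** In $G$, every set of at most $\varepsilon n$ nodes meets at most $n/4$ edges.

Indeed, Chernoff and union bounds give the respective failure bounds
$$
\sum_{s\ge\varepsilon n/4}\big(4e\varepsilon^{-1}e^{-d/32}\big)^s,\qquad
\sum_{1\le s\le5\varepsilon n}\big(C'd^3\sqrt{s/n}\big)^s,\qquad
2^n(4e\varepsilon d^2)^{n/4}.
$$
Property (E3) implies that $G$ has at most $n/\varepsilon$ edges.

Let $W_0$ be the core of $G_1$. Property (E1) implies
$$
|V\setminus W_0|\le\varepsilon n/2.\tag{7}
$$
Otherwise, the first $\lceil\varepsilon n/4\rceil$ deleted nodes would form a set $U$ with fewer than $40|U|$ outgoing edges.

Let $G_0$ consist of $G_1$ and those edges of $G_2$ that are not inside $W_0$. The graphs $G$ and $G_0$ have the same core $W$. To see this, note that nodes in $W_0$ already have 40 neighbors in $G_1[W_0]$, while all other nodes have identical neighborhoods in $G$ and $G_0$.

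Write $N=|W|$, and let $A$ and $A_0$ be the adjacency matrices of $G[W]$ and $G_0[W]$. Call a dyad *free* if it lies inside $W_0$ and is not an edge of $G_1$. Given $(G_1,G_0)$, the matrix $A$ is obtained from $A_0$ by adding each free dyad independently with probability $p$.

In the next two subsections, probabilities and expectations are conditional on a pair $(G_1,G_0)$ satisfying (E1)–(E3) with $G_0$ in place of $G$.

### B.2. Solutions are heavy

Property (E2), for either $G$ or $G_0$, has the following consequence in that graph:
$$
\text{if }U\subseteq W\text{ and }|U|=s\le\varepsilon n,\text{ then at least }31s\text{ nodes of }W\setminus U\text{ have exactly one neighbor in }U.\tag{8}
$$
To prove this, let $U_2$ be the set of nodes of $W\setminus U$ with at least two neighbors in $U$. Applying (E2) to $U$ together with $\min(|U_2|,4s)$ of these nodes gives $|U_2|\le3s$. Hence $e(U)+e(U,U_2)\le6s$ and $e(U)\le3s/2$. The degrees within $W$ of the nodes of $U$ sum to at least $40s$, which proves (8).

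We claim that, with probability $1-o(1)$,
$$
\text{every nonzero }x\in\mathbb F_2^W\text{ with }|Ax|\le28\text{ has }|x|\ge n/5.\tag{9}
$$
On the event (E2) for $G$, weights up to $\varepsilon n$ are excluded by (8).

Fix $x$ of weight $s$, with $\varepsilon n<s<n/5$. By (7), at least $s/2$ of its nodes lie in $W_0$. Only $o(n)$ nodes have degree above $\varepsilon n/4$ in $G_1$. Thus at least $0.79n$ nodes outside $x$ each have at least $s/4$ free dyads to $x$. Their coordinates in $Ax$ are conditionally independent. Apply (5) with $t=ds/(8n)$. The probability that some such $x$ violates (9) is at most
$$
n^{28}\Big(\sum_{s>\varepsilon n}(e/\varepsilon)^se^{-ds/48}+2^{-0.03n}\Big)=o(1).
$$

### B.3. Counting solutions of a given type

At bounded degree, the free dyads alone do not control the Fourier terms with small support. For those terms we use cancellation coming from (8).

Let $1\le j\le14$, $\Gamma=\mathbb F_2^j$ and $L=2^j$. Put $\tau_0=(N/L,\dots,N/L)$. Call a type $\tau$ *heavy* if, in a tuple of that type, every nontrivial linear combination has weight at least $n/5$. Norms below are Euclidean.

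**Lemma B.1.** *If $\tau$ is heavy and $B\in\Gamma^W$ is nonzero at no more than 28 nodes, then*
$$
\mathbb E\,\#\{X\text{ of type }\tau:AX=B\}\le C'N^{-(L-1)/2}e^{-\|\tau-\tau_0\|/\sqrt N}+e^{-\varepsilon n}.
$$

*Proof.* Write $\langle Y,Z\rangle=\sum_vY_v\cdot Z_v$. Let $\Phi(X,Y)=(1-2p)^{M_0(X,Y)}$, where $M_0$ counts the free odd dyads. By Fourier inversion, the expectation equals
$$
L^{-N}\sum_{X\text{ of type }\tau}\ \sum_Y(-1)^{\langle Y,A_0X+B\rangle}\Phi(X,Y).\tag{10}
$$
Call $Y$ *near* if $Y=SX+Y'$ with $S$ symmetric and $|\operatorname{supp}Y'|\le\varepsilon n$. This representation is unique, because a nonzero matrix applied to a tuple of heavy type has support at least $n/5$.

*Terms that are not near.* The restriction of $X$ to $W_0$ is $1/6$-spread. Apply Lemma A.1 there, and let $s>\varepsilon n$ be the size of the support of $Y-SX$ on $W$. By (7), at least $s/2$ of these nodes lie in $W_0$, so $W_0$ contains at least $csn$ odd dyads. At most $n/\varepsilon=o(sn)$ of them are not free. Therefore $\Phi(X,Y)\le e^{-cds}$. The total contribution to (10) is at most
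$$
2^{j^2}\sum_{s>\varepsilon n}(eL/\varepsilon)^se^{-cds}\le e^{-\varepsilon n}.
$$

*Near terms.* Symmetry of $S$ gives $\Phi(X,SX+Y')=\Phi(X,Y')$ and $\langle SX,A_0X\rangle=0$. For fixed $S$ and $Y'$, the contribution to (10) is thus, up to sign,
$$
L^{-N}\sum_{X\text{ of type }\tau}(-1)^{\langle X,Z\rangle}\Phi(X,Y'),\qquad Z=A_0Y'+SB.\tag{11}
$$
Put $U=\operatorname{supp}Y'$ and $s=|U|$. By (8), at least $3s$ nodes outside $U$ have $Z_v\ne0$, since $31s-28\ge3s$ for $s\ge1$. By (E3), at least $N/2$ nodes outside $U$ have $Z_v=0$.

Every odd dyad for $(X,Y')$ meets $U$. Once $X$ is fixed on $U$, we can therefore write $\Phi(X,Y')$ as a constant in $[0,1]$ times
$$
\prod_{v\notin U}f_v(X_v),\qquad 1-ds/n\le f_v\le1.
$$

Let $D=\|\tau-\tau_0\|/\sqrt N$. Choose $\lambda\in\mathbb R^\Gamma$ of norm $N^{-1/2}$ in the direction of $\tau-\tau_0$, or $\lambda=0$ if $D=0$. Then $\lambda\cdot\tau=D$ and $\sum_\gamma\lambda_\gamma=0$, so
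$$
\mu:=L^{-1}\sum_\gamma e^{\lambda_\gamma}\le1+1/N.
$$
Impose the type using
$$
\mathbf 1\{\operatorname{type}(X)=\tau\}=\int e^{(\lambda+i\vartheta)\cdot(\operatorname{type}(X)-\tau)}\,d\vartheta,
$$
where $\vartheta_0=0$ and the other $L-1$ coordinates are uniform on $[-\pi,\pi]$. The average over the values of $X$ outside $U$ now factors into the terms
$$
m_v=L^{-1}\sum_\gamma(-1)^{\gamma\cdot Z_v}f_v(\gamma)e^{\lambda_\gamma+i\vartheta_\gamma}.
$$
We always have $|m_v|\le\mu$. In addition,
$$
|m_v|\le\mu e^{-c\|\vartheta\|^2}\quad\text{if }Z_v=0,\qquad\quad
|m_v|\le C'\big(\|\vartheta\|+N^{-1/2}+ds/n\big)\quad\text{if }Z_v\ne0.
$$
For the first bound, expand $|m_v|^2$ and use $\vartheta_0=0$ and $f_v(\gamma)e^{\lambda_\gamma}\in[1/2,2]$. For the second, use that a nontrivial character has mean zero.

Summing (11) over $S$ and $Y'$, and using $\mu^N\le e$, bounds the near terms by
$$
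C'e^{-D}\int e^{-cN\|\vartheta\|^2}\,\Sigma(\vartheta)\,d\vartheta,\tag{12}
$$
where
$$
\Sigma(\vartheta)=\sum_{s\le\varepsilon n}\binom NsL^s\min\big\{1,\,C'(\|\vartheta\|+N^{-1/2}+ds/n)\big\}^{3s}.
$$
Bounding a sum of three terms by three times its largest term gives
$$
\Sigma(\vartheta)\le e^{C''N\|\vartheta\|^3}+e^{C''/\sqrt N}+\sum_{s\ge0}(C''d^3\varepsilon^2)^s
\le5e^{C''N\|\vartheta\|^3}.
$$
Use this bound when $\|\vartheta\|\le c/(2C'')$. For larger $\|\vartheta\|$, use $\Sigma(\vartheta)\le(eL/\varepsilon)^{\varepsilon n}$. If $d_0$ is large, the integrand in (12) is at most $5e^{-cN\|\vartheta\|^2/2}$ in both ranges. Its integral is $O(N^{-(L-1)/2})$. ∎

There are only polynomially many types and choices of $B$, so the error $e^{-\varepsilon n}$ is negligible in what follows.

**Condition (C1).** Apply Lemma B.1 with $j=1$ and $B=0$. The expected number of kernel vectors of weight at least $n/5$ is $O(1)$. The expected number of these with weight farther than $N^{2/3}$ from $N/2$ is $o(1)$. By (9), Markov's inequality and Lemma A.2, condition (C1) holds with probability $1-o(1)$.

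**Condition (C3).** Suppose that $X\ne X'$ are independent 7-tuples from $\mathcal S$ with the same type. From their fourteen vectors, choose a basis $Z$ of their joint span, beginning with $X$. Let $j$ be its length, so $7\le j\le14$. Then $X=PZ$ and $X'=P'Z$ for distinct surjective linear maps $P,P':\mathbb F_2^j\to\mathbb F_2^7$.

There are $O(1)$ choices of these maps and at most $n^{2j}$ choices of $B=AZ$. By (9), we may assume that the type $\tau$ of $Z$ is heavy.

The Fourier coefficients $\hat\tau(\xi)$, indexed by nonzero linear functionals $\xi$ on $\mathbb F_2^j$, are coordinates on the affine space of types. They vanish at $\tau_0$. Equality of the two types gives
$$
\hat\tau(\xi P)=\hat\tau(\xi P')\qquad\text{for every functional }\xi\text{ on }\mathbb F_2^7.
$$
Let $t$ be the rank of this system of equations.

- If $j=7$, at least 64 functionals satisfy $\xi P\ne\xi P'$. Their equations form a loopless multigraph of maximum degree two on the coordinates. Its components are paths and cycles, so $t\ge32$.
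- If $j>7$, at least 64 of the functionals $\xi P'$ lie outside the row space of $P$. Each occurs in just one equation, so $t\ge64$.

A type satisfying the system is determined by a fixed set of $L-1-t$ of its entries. Summing Lemma B.1 over these entries gives $O(N^{-t/2})$. The expected number of violations with heavy type is therefore
$$
O(n^{14-16})+O(n^{28-32})=o(1).
$$

### B.4. Condition (C4)

We now work without conditioning, using a decoupling argument in the manner of Alon and Kahale (1997).

A cycle in $J$ has no two consecutive nodes in $W$. At least half of its nodes therefore lie outside $W$, and by (7) its length is at most $\varepsilon n$.

Under (E1) and (E3), deleting any set $K$ of at most $\varepsilon n$ nodes from $G$ leaves a core with at least $n/2$ nodes. Otherwise, $K$ together with the first nodes removed in computing that core would form a set of size $\lfloor n/2\rfloor$ with at most $n/4+20n$ outgoing edges. This contradicts (E1).

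Fix a possible cycle with node set $K$ and length $\ell$. Its edges, the graph $G-K$, and the edges between $K$ and $V\setminus K$ are independent. A node of $K$ outside $W$ must have fewer than 40 neighbors in the core of $G-K$. Given $G-K$ with a core of at least $n/2$ nodes, these events are independent over the nodes of $K$. By Chernoff's inequality, each has probability at most $e^{-d/16}$. Thus
$$
\mathbb P(J\text{ contains a cycle})\le o(1)+\sum_{\ell\ge3}n^\ell\Big(\frac{d^2}n\Big)^\ell2^\ell e^{-d\ell/32}\le o(1)+e^{-d/20}.
$$
All the hypotheses of Theorem 4.5 hold with the required probability. ∎

## Appendix C. Proof of Proposition 3.2

We need two connected, non-isomorphic graphs with the same $H_k$, a pair of the kind anticipated by Markström (2014, Conjecture 5.2). We use a variation on the rotor construction of Tutte (1974).

Take $m=k+2$ terminal nodes. For an ordering $\sigma$ of them and $i\in\{1,2\}$, an *$i$-comb* is a new path on $m+i$ nodes whose $t$th node is joined to $\sigma(t)$, for $t\le m$. Form $g^+$ by adding a 1-comb and a 2-comb for every even ordering. Form $g^-$ by adding a 1-comb for every even ordering and a 2-comb for every odd ordering.

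The terminals are exactly the nodes of degree greater than three, so each comb and its ordering can be recognized. In $g^+$, some 1-comb and some 2-comb have the same ordering. This never happens in $g^-$, so the graphs are not isomorphic.

Once the terminals are assigned to blocks, the sum defining $H_k$ factors over the combs. Each factor depends only on $i$ and on the sequence of blocks along $\sigma$. Two terminals must share a block. Transposing them exchanges even and odd orderings and preserves these sequences. Hence $H_k(g^+)=H_k(g^-)$.

Let $N$ be the order of $g^+$. Let $g_n$ consist of $\lfloor n/N\rfloor$ copies of $g^+$ together with isolated nodes, and put $c_k=1/(4N)$. The probability that no dyad meeting a given copy is flipped is at least $(1-\rho)^{Nn}\ge n^{-1/2}$. For two copies, the joint probability is the product of the individual probabilities times $(1-\rho)^{-N^2}=1+o(1)$.

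By Chebyshev's inequality, some copy remains an unchanged component with probability tending to one. Replacing it by $g^-$ preserves $H_k$ and changes the isomorphism class. ∎

## References

Alon, N. and Kahale, N. (1997). A spectral technique for coloring random 3-colorable graphs. *SIAM J. Comput.* 26, 1733–1748.

Anastos, M., Kwan, M. and Moore, B. (2024). Smoothed analysis for graph isomorphism. arXiv:2410.06095.

Bollobás, B., Pebody, L. and Riordan, O. (2000). Contraction–deletion invariants for graphs. *J. Combin. Theory Ser. B* 80, 320–345.

Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* 26, 363–397.

Garijo, D., Goodall, A. and Nešetřil, J. (2011). Distinguishing graphs by their left and right homomorphism profiles. *European J. Combin.* 32, 1025–1053.

Gordon, G. and McMahon, E. (1989). A greedoid polynomial which distinguishes rooted arborescences. *Proc. Amer. Math. Soc.* 107, 287–298.

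Karwa, V., Pati, D., Petrović, S., Solus, L., Alexeev, N., Raič, M., Wilburne, D., Williams, R. and Yan, B. (2024). Monte Carlo goodness-of-fit tests for degree corrected and related stochastic blockmodels. *J. R. Stat. Soc. Ser. B* 86, 90–121. arXiv:1612.06040.

Makowsky, J. A. and Rakita, V. (2019). Weakly distinguishing graph polynomials on addable properties. arXiv:1910.06037.

Markström, K. (2014). From the Ising and Potts models to the general graph homomorphism polynomial. arXiv:1401.6335.

Sendrier, N. (2000). Finding the permutation between equivalent linear codes: the support splitting algorithm. *IEEE Trans. Inform. Theory* 46, 1193–1203.

Tutte, W. T. (1974). Codichromatic graphs. *J. Combin. Theory Ser. B* 16, 168–174.

Van de Berg, N. and Van Werde, A. (2026). Are sparse graphs typically determined by their spectrum? arXiv:2602.22757.

Whitney, H. (1932). Congruent graphs and the connectivity of graphs. *Amer. J. Math.* 54, 150–168.

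Wood, M. M. (2017). The distribution of sandpile groups of random graphs. *J. Amer. Math. Soc.* 30, 915–958.

Xiang, Z. (2026). Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047.
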